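# Near-Optimal Interactive Learning in Polynomial Time for Every Convex Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best arm identification and regret minimization from noisy observations when the true model lies in a known class. Katz-Samuels, Mason, Jamieson and Nowak gave efficient, nearly minimax optimal algorithms for noiseless discrete outputs, with bounds that depend on the prior mass of the true function. They left the noisy and continuous settings open. We give one polynomial-time algorithm whose regret, for **every convex class** on $n$ arms and at **every horizon** $T$, is within a factor $O(\log T\log(nT))$ of the minimax regret of that class. A similar guarantee holds for best arm identification. The bounds involve no prior, dimension or covering number, and they need no regularity condition. We then go beyond the worst case. Take any list of convex bandit classes, with a regret budget for each. If some algorithm meets all the budgets, then a polynomial-time algorithm meets them up to polylogarithmic factors and the cost of separating the two best arms. The whole Pareto frontier of model selection can therefore be approached efficiently.

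## 1 Introduction

An experimenter often knows something about the response being optimized. It may be linear, smooth, monotone or convex, or it may satisfy a list of inequalities. Each such assumption, and each combination of them, describes a convex set of models. Optimal algorithms have mostly been designed for one such set at a time.

Katz-Samuels et al. [1] proposed a different goal: one efficient procedure that takes the class as input and is nearly optimal for that class. Their algorithm GRAILS achieves this for noiseless discrete outputs, up to a factor involving the mass that a sampling distribution gives to the true function. They asked whether this factor can be weakened or removed, and what can be done with noise or continuous outputs. They also showed by example that an algorithm which guards against a wrong model class can pay heavily when the class is right.

This paper reaches their goal in the noisy setting for all convex classes. It also gives a general treatment of the trade-off between trusting a class and guarding against it, by matching any achievable compromise in polynomial time.

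## 2 Problem Setup

There are $n\ge2$ arms and a finite outcome set $\mathcal Y$. A *model* $f$ assigns to each arm $i$ a distribution $f_i$ on $\mathcal Y$ and a loss $\ell_f(i)\in[0,1]$. In round $s$ the learner queries an arm $I_s$ and observes a fresh sample $Y_s\sim f^*_{I_s}$. The true model $f^*$ belongs to a known class $\mathcal F$. We view models as vectors, and a *convex class* is a nonempty compact convex set of models.

Under *bandit feedback*, $\mathcal Y\subset[0,1]$ and $\ell_f(i)$ is the mean of $f_i$. Taking $\mathcal Y=\{0,1\}$ covers every compact convex set of mean vectors in $[0,1]^n$, and Appendix E treats continuous outputs. Sections 5 and 6 do not assume bandit feedback, so they also cover every finite stochastic partial monitoring game.

Let $\mathcal P_n$ be the set of distributions on $[n]$, and put $\mathrm{gap}_f(i)=\ell_f(i)-\min_l\ell_f(l)$. We extend $\ell_f$ and $\mathrm{gap}_f$ linearly to $\mathbb R^n$. The benchmarks below range over all randomized algorithms, with no limit on computation.

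- **Best arm identification:** $\Lambda_{\rm best}(\epsilon)$ is the least positive number of queries with which some algorithm, for every $f^*\in\mathcal F$, outputs an arm of gap at most $\epsilon$ with probability at least $2/3$.
- **Regret minimization:** let $\mathrm{Reg}_T=\sum_{s\le T}\mathrm{gap}_{f^*}(p_s)$, where $p_s$ is the distribution from which $I_s$ is drawn. Then $\Lambda_{\rm reg}(T)$ is the infimum over algorithms of $\sup_{f^*\in\mathcal F}\mathbb E\,\mathrm{Reg}_T$. It is nondecreasing in $T$.

Throughout, $\epsilon,\delta\in(0,1/4)$, and $C$ denotes a universal constant that may change from line to line. Our contributions are as follows.

- **Best arm identification:** for every convex class, we reach accuracy $4\epsilon$ with $\Lambda_{\rm best}(\epsilon)$ queries, up to logarithmic factors (Theorem 2).
- **Regret minimization:** for every convex class, we match $\Lambda_{\rm reg}(T)$ up to logarithmic factors, for all $T$ at once (Theorem 3).
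- **Instance-dependent regret:** for every finite list of convex bandit classes, we nearly match every achievable list of regret bounds (Theorem 4).

## 3 Related Work

Amin et al. [2] characterized noiseless best arm identification up to a factor $\log|\mathcal F|$, and [1] made this approach efficient by sampling. When the number of arms is exponential in the input size, bandit learning can be computationally hard [13]. Like [1], we allow time polynomial in $n$.

**Decision-estimation coefficients:** The strongest general results for noisy problems use the decision-estimation coefficient (DEC) [3]. Its constrained form gives upper and lower bounds that differ by an estimation complexity such as $\log|\mathcal F|$ [4]. For convex classes, $\log n$ can replace this term in bounds based on the offset form [3, 6]. Chen et al. [5] sharpen $\log n$ using a fractional covering number, and pass to the constrained form under a decay condition on the coefficient. The matching regret lower bounds in [4, 5] use observed rewards and have an error term of order $\sqrt T$. For general classes with unobserved rewards, further gaps are unavoidable for such measures [10]. A characterization for convex classes with non-adaptive data appears in [11].

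**Exploration by optimization:** Our inner loop is a version of the method of Lattimore and Szepesvári [7] and Lattimore and György [8]. We use the high-probability Hellinger analysis of Foster et al. [6]. Xu and Zeevi [9] observed that a related program has polynomial complexity for convex classes. Weighting convex pieces of a class also appears in [12]. We claim no novelty for this loop. The new ingredients are Lemmas 2, 4 and 6, which compare its value with the performance of an arbitrary algorithm, and the outer loops that they suggest.

**Instance-dependent guarantees:** Asymptotically optimal algorithms are known for structured bandits [14, 15], and [16] studies when the asymptotic rate is reached. Pareto frontiers have been found for particular families, including unstructured [17], Hölder [18] and linear [19] bandits.

## 4 No Free Lunch for a Fixed Price of Information

The dimension-free bounds just mentioned trade regret against information at one fixed rate $\gamma$. Write
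$$h^2(P,Q)=1-\sum_y\sqrt{P(y)Q(y)},\qquad D_p(f,g)=\sum_ip_i\,h^2(f_i,g_i)\quad(p\in\mathbb R_+^n).$$
The offset DEC is
$$\mathrm{dec}_\gamma=\sup_{g\in\mathcal F}\inf_{p\in\mathcal P_n}\sup_{f\in\mathcal F}\{\mathrm{gap}_f(p)-\gamma D_p(f,g)\},$$
and those bounds are at least of order $\inf_\gamma\{T\,\mathrm{dec}_\gamma+\gamma\}$. This quantity can be far from the truth.

**Proposition 1.** *For each $n\ge4$ there is a convex bandit class on $n+1$ arms such that, at $T=n^2$,*
$$\Lambda_{\rm reg}(T)=O(n\log n)\qquad\text{and}\qquad\inf_{\gamma>0}\{T\,\mathrm{dec}_\gamma+\gamma\}\ge n^{3/2}/2.$$

In this example, some dangerous models need to be ruled out only once, and the bound keeps paying for them. Our algorithm discards them through constraints that keep the class convex.

## 5 Efficient Algorithm for Best Arm Identification

Fix $\kappa=1/4000$. The models that are hard to tell from $g$ using $t$ queries drawn from $p$ form the convex set
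$$V_t(g,p)=\{f\in\mathcal F:\ tD_p(f,g)\le\kappa\}.$$
Define
$$\upsilon_{\rm best}(t)=\sup_{g\in\mathcal F}\ \inf_{p,q\in\mathcal P_n}\ \max_{f\in V_t(g,p)}\mathrm{gap}_f(q),$$
$$\upsilon_{\rm reg}(t)=\sup_{g\in\mathcal F}\ \inf_{p,q\in\mathcal P_n}\Big\{\mathrm{gap}_g(p)+\max_{f\in V_t(g,p)}\mathrm{gap}_f(q)\Big\}.$$
Both are nonincreasing in $t$. The first is the constrained PAC coefficient of [4], a noisy analogue of the extended teaching dimension in [1]. The second also charges for exploration, but only under $g$.

**Theorem 1.** *For every convex class, $\upsilon_{\rm best}(t)\le3\epsilon$ whenever $t\ge\Lambda_{\rm best}(\epsilon)$. Moreover, $t\,\upsilon_{\rm reg}(t)\le10\Lambda_{\rm reg}(t)$ for all $t\in\mathbb N$.*

There is no error term. The reason is Lemma 2: on a convex set of models, a random decision that is good for each model with probability above $1/2$ can be replaced by one mixture of arms that is good for all of them.

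### 5.1 Optimization Oracles

An *optimization oracle* receives a linear objective, a polyhedron $H$ and a tolerance. It either reports that $\mathcal F\cap H$ is empty or returns a point of $\mathcal F\cap H$ that is optimal within the tolerance.

For Lipschitz, monotone or convex mean functions on a finite pool, this is linear programming. For norm balls of linear or kernel predictors, it reduces to convex quadratic programming. Linear side constraints may be added in either case. We call an algorithm *efficient* if, given the oracle, it runs in time polynomial in $n$, $|\mathcal Y|$, $\log(1/\delta)$ and the horizon or query bound.

### 5.2 The Algorithm

The algorithm keeps an *incumbent* $\bar q\in\mathcal P_n$ and a bound $r$ on its gap. These define the convex set
$$G=\{f\in\mathcal F:\ \ell_f(\bar q)-\ell_f(l)\le r\ \text{ for all }l\}.$$

It also keeps positive weights on a finite set $\mathcal H$ of *hypotheses*. A hypothesis $a$ consists of a convex class $G_a$, an arm $l_a$ and a budget $b_a$. Until Section 7 we take $\mathcal H=[n]$, $G_a=G$, $l_a=a$ and $b_a=1$.

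Given normalized weights $\mu$, a *plan* consists of a query distribution $p\in\mathcal P_n$, a recommendation $q\in\mathcal P_n$, and numbers $z_{a,i,y}\in[0,2]$ such that
$$\sum_a\mu_a\,(p_i/z_{a,i,y})^2\le1\qquad\text{for all }y\text{ and all }i\text{ with }p_i>0.\tag{1}$$
The numbers $z$ specify a weight update, and (1) says that the total weight cannot grow. Put $e_a(f)=1-\sum_{i,y}f_i(y)z_{a,i,y}$, which measures how quickly $a$ gains weight under $f$. The *value* of the plan is
$$\mathrm{val}(p,q,z)=\max_{a\in\mathcal H}\ \max_{f\in G_a}\Big\{\frac{\ell_f(q)-\ell_f(l_a)}{b_a}-\gamma\,e_a(f)\Big\}.$$
Let $\mathrm{OPT}$ be the least value of a plan. Computing it is a convex program.

> **Algorithm 1: LEO (Localized Exploration by Optimization)**
>
> Set $t=1$. Find $\bar q,r$ with $\max_{f\in\mathcal F}\mathrm{gap}_f(\bar q)\le r$ and $\delta/2\le r\le\Lambda_{\rm reg}(1)+\delta$.
>
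> For phases $k=1,2,\dots$:
> 1. If $r\le4\epsilon$, return $\bar q$.
> 2. Form the hypotheses and set all $w_a=1$. Set $\gamma=8rt/\kappa$, $L=\log(2e|\mathcal H|k^2/\delta)$ and $S=\lceil20\gamma L/r\rceil$.
> 3. Repeat $S$ times:
>    - With $\mu=w/\sum_aw_a$, find a plan and a number $v$ with $\mathrm{val}(p,q,z)\le v\le\mathrm{OPT}+r/20$.
>    - If $v>4r/5$, *abort*: double $t$ and go to the next phase.
>    - Query $I\sim p$, observe $Y$, and multiply each $w_a$ by $(p_I/z_{a,I,Y})^2$.
> 4. Replace $\bar q$ by the average of the $S$ recommendations, and $r$ by $0.9r$.

If no model remains, the algorithm may act arbitrarily. This happens only on the failure event.

### 5.3 The Upper Bound

**Theorem 2.** *Let $\mathcal F$ be a convex class, and let $t_0\in\mathbb N$ satisfy $\upsilon_{\rm best}(t_0)\le3\epsilon$. In particular, one may take $t_0=\Lambda_{\rm best}(\epsilon)$ when it is finite. With probability at least $1-\delta$, LEO efficiently returns $\bar q$ with $\mathrm{gap}_{f^*}(\bar q)\le4\epsilon$ after at most*
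$$C\,t_0\,\log\frac1\epsilon\,\log\frac{n\log(t_0/\epsilon)}\delta$$
*queries.*

LEO is not told $t_0$. By Markov's inequality, a single arm drawn from $\bar q$ has gap at most $16\epsilon$ with probability at least $3/4-\delta$.

**Comparison to prior work:** Theorem 2 contains neither the prior-mass factor of [1] nor the estimation complexity of [4]. Both can grow polynomially in $n$ for nonparametric classes. It also needs no decay condition.

## 6 An Efficient Algorithm for Regret Minimization

We make two changes to LEO. Plans must satisfy $q=p$, and line 1 is replaced by "query $t$ arms drawn from $\bar q$."

**Theorem 3.** *For every convex class, this algorithm is efficient. With probability at least $1-\delta$, for all $T$ simultaneously,*
$$\mathrm{Reg}_T\le C\log\frac{nT}\delta\,\Big(\delta+\Lambda_{\rm reg}(1)+\sum_{t\in\{1,2,4,\dots\},\ t\le T}t\,\upsilon_{\rm reg}(t)\Big),$$
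*and consequently*
$$\mathrm{Reg}_T\le C\log(2T)\,\log\frac{nT}\delta\,\big(\Lambda_{\rm reg}(T)+\delta\big).$$

The expected regret exceeds this bound by at most $\delta T$. Theorems 1 and 3 therefore determine the minimax regret of every convex class at every horizon, up to logarithmic factors and an inverse-polynomial additive term. This includes classes whose minimax regret is far below $\sqrt T$. For stochastic partial monitoring, it captures the dependence on the game as well as the rate in $T$.

## 7 An Efficient Algorithm for Every Achievable Regret Profile

We now assume bandit feedback. The input is a horizon $T$, convex classes $\mathcal F_1,\dots,\mathcal F_m$ with oracles, and positive budgets $b_1,\dots,b_m$. The classes may overlap. Let $\Delta_f$ be the difference between the two smallest losses of $f$, with $1/\Delta_f=\infty$ in case of a tie.

### 7.1 The Algorithm and Upper Bound

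The new difficulty is that a test which is cheap for one class may exhaust the budget of another. The algorithm keeps a noticeable weight on the classes with the smallest budget until it can reject them.

> **Algorithm 2: LEO with budgets**
>
> *Preprocessing.* For each $j$, each arm $l$ and each integer $0\le d\le\lceil\log_2\sqrt T\rceil$, add the class $\{f\in\mathcal F_j:\ell_f(i)-\ell_f(l)\ge2^{-d}\ \forall i\ne l\}$ with budget $\max\{b_j,2^d\}$. Then raise the budget of $\mathcal F_j$ to $\max\{b_j,\sqrt T\}$. Cap all budgets at $T$ and round them up to powers of two.
>
> On the enlarged list, run the algorithm of Section 6 from $r=1$ and any $\bar q$, with these changes in each phase.
> - The hypotheses are the pairs $a=(j,l)$ for which $G_a=\{f\in\mathcal F_j:\mathrm{gap}_f(\bar q)\le rb_j\}$ is nonempty, with $l_a=l$ and $b_a=b_j$. Hypotheses with equal budgets form a *level*.
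> - Set $K=\lceil\log_2(4T)\rceil$, $B=\lceil52L\rceil$, $\alpha=1/(KB)$ and $\gamma=2\cdot10^7\,rt/\alpha$.
> - Before computing each plan, while the remaining level of smallest budget has less than an $\alpha$ fraction of the weight, double its weights. A level that has been doubled $B$ times is deleted for the rest of the phase.

**Theorem 4.** *Let $\lambda\ge1$. Suppose some algorithm has $\mathbb E\,\mathrm{Reg}_T\le\lambda b_j$ for every $j$ and every $f^*\in\mathcal F_j$. Then for every $j$ and $f^*\in\mathcal F_j$, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathrm{Reg}_T\le C\,\log^2(2T)\,\log^2\frac{nmT}\delta\cdot\lambda\Big(b_j+\min\Big\{\sqrt T,\frac1{\Delta_{f^*}}\Big\}\Big).$$
*Algorithm 2 does not use $\lambda$. It is efficient, with running time also polynomial in $m$.*

The budgets must be part of the input, because no single algorithm meets every achievable list [17]. Three special cases show the scope of the theorem.

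- **Believers and agnostics.** Let $\mathcal F_1$ be a trusted class and let $\mathcal F_2$ contain all models. Every achievable pair of realizable and agnostic guarantees is matched in the sense of Theorem 4. Longer chains cover unknown dimension, smoothness, norm or degree of misspecification.
- **Nonconvex classes.** If $\mathcal F$ is a union of $m$ convex classes, take all $b_j=\sqrt T$. The regret is $\Lambda_{\rm reg}(T)+\sqrt T$ up to polylogarithmic factors.
- **Finite classes.** Taking each $\mathcal F_j$ to be a single model matches the regret of any given algorithm instance by instance.

## 8 Conclusion

With noisy observations, convexity of the model class suffices for efficient and nearly optimal interactive learning. The results have limits. The constants are large and have not been optimized, and the running time is polynomial in the number of arms. Theorem 2 loses a constant factor in accuracy. Finally, the reductions in Appendix E lose a polynomial factor as the noise level or output precision tends to zero. In the exactly noiseless setting of [1], we thus replace the prior-mass factor by a precision factor, and we do not remove it outright.

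## References

[1] J. Katz-Samuels, B. Mason, K. Jamieson, R. Nowak. Practical, provably-correct interactive learning in the realizable setting: The power of true believers. NeurIPS 2021.

[2] K. Amin, M. Kearns, U. Syed. Bandits, query learning, and the haystack dimension. COLT 2011.

[3] D. J. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.

[4] D. J. Foster, N. Golowich, Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. arXiv:2301.08215.

[5] F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu. Assouad, Fano, and Le Cam with interaction. arXiv:2410.05117.

[6] D. J. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. arXiv:2206.13063.

[7] T. Lattimore, C. Szepesvári. Exploration by optimisation in partial monitoring. COLT 2020.

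[8] T. Lattimore, A. György. Mirror descent and the information ratio. COLT 2021.

[9] Y. Xu, A. Zeevi. Bayesian design principles for frequentist sequential learning. arXiv:2310.00806.

[10] D. J. Foster, D. P. Foster, N. Golowich, A. Rakhlin. On the complexity of multi-agent decision making: From learning in games to partial monitoring. COLT 2023.

[11] Decision-entropy modulus: Sharp complexity characterizations for offline bandits. arXiv:2612.44285.

[12] H. Liu, C.-Y. Wei, J. Zimmert. Decision making in hybrid environments: A model aggregation approach. COLT 2025.

[13] N. Brukhim, A. Pacchiano, M. Dudík, R. Schapire. On the hardness of bandit learning. arXiv:2506.14746.

[14] R. Combes, S. Magureanu, A. Proutiere. Minimal exploration in structured stochastic bandits. arXiv:1711.00400.

[15] B. Van Parys, N. Golrezaei. Optimal learning for structured bandits. arXiv:2007.07302.

[16] A. Wagenmaker, D. J. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. COLT 2023.

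[17] T. Lattimore. The Pareto regret frontier for bandits. NeurIPS 2015.

[18] H. Hadiji. Polynomial cost of adaptation for X-armed bandits. NeurIPS 2019.

[19] Y. Zhu, R. Nowak. Pareto optimal model selection in linear bandits. AISTATS 2022.

[20] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[21] P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.

## A Proof of Proposition 1

Use Bernoulli arms $0,\dots,n$ with $\ell(0)=1/2$ and $\ell(l)=1-x_l$, where $x\ge0$ and $\sum_lx_l\le1$.

**Step 1: The minimax regret.** All but five arms have gap at least $1/4$. UCB1 queries an arm of gap $\Delta>0$ at most $8\log T/\Delta^2+5$ times in expectation [21]. Its regret is therefore $O(n\log T+\sqrt{T\log T})$.

**Step 2: The offset DEC.** Let $g$ correspond to $x=0$. Fix $p$ and put $u=1-p_0$. The choice $f=g$ gives the value $u/2$. Some $l\ge1$ has $p_l\le u/n$, and the model with $x_l=1$ gives at least $1/2-(\gamma+1/2)u/n$.

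For $\gamma\ge1/2$, splitting at $u=n/(8\gamma)$ gives $\mathrm{dec}_\gamma\ge\min\{1/4,\,n/(16\gamma)\}$. Monotonicity in $\gamma$ extends this to $\gamma<1/2$. Hence $T\,\mathrm{dec}_\gamma+\gamma\ge\min\{T/4,\sqrt{nT}/2\}=n^{3/2}/2$. ∎

## B Lower Bound Proofs

We use three standard facts: $h$ is a metric, $h^2$ is convex, and $\mathrm{TV}\le\sqrt{2h^2}$. Let $N_s$ be the vector of query counts after $s$ rounds. The first lemma is a stopped version of the known subadditivity of Hellinger distance (see [3]).

**Lemma 1.** *Fix models $f,g$, an algorithm making $t$ queries, and $\theta\in(0,1)$. Let $\tau$ be the last $s\in\{0,\dots,t\}$ with $D_{N_s}(f,g)\le\theta$. Let $W$ consist of the algorithm's random seed and its first $\tau$ rounds.*

*(a) The laws of $W$ under $f$ and $g$ are within total variation $\sqrt{2\theta}$.*

*(b) If $\mathbb E_gD_{N_t}(f,g)\le\kappa$, then $\mathbb P_g(E)\le\mathbb P_f(E)+0.15$ for every event $E$.*

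*Proof.* Let $\mathbb P'$ draw $Y_s$ from $f_{I_s}$ if $D_{N_s}(f,g)\le\theta$, and from $g_{I_s}$ otherwise. Then $W$ has the same law under $\mathbb P'$ and $\mathbb P_f$.

On every path, the one-step squared Hellinger distances $h_s^2$ between $\mathbb P'$ and $\mathbb P_g$ sum to at most $\theta$. Consider the process whose kernels are the normalized geometric means of the kernels of $\mathbb P'$ and $\mathbb P_g$. Taking expectations under this process,
$$1-h^2(\mathbb P',\mathbb P_g)=\mathbb E\prod_s(1-h_s^2)\ge1-\theta.$$
This proves (a).

For (b), take $\theta=1/200$. Markov's inequality gives $\mathbb P_g(\tau<t)\le0.05$. The event $E\cap\{\tau=t\}$ is determined by $W$, so (a) applies to it with $\sqrt{2\theta}=0.1$. ∎

**Lemma 2.** *Let $V$ be a convex class. Let $Q$ be a random element of $\mathcal P_n$ with $\mathbb P(\mathrm{gap}_f(Q)\le\beta)>1/2$ for every $f\in V$. Then some $q\in\mathcal P_n$ has $\mathrm{gap}_f(q)\le3\beta$ for all $f\in V$.*

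*Proof.* Put $\varphi(f)=\min_l\ell_f(l)$. For a finitely supported distribution $\nu$ on $V$, define
$$J(\nu)=\min_q\mathbb E_\nu\,\mathrm{gap}_f(q)=\varphi(\mathbb E_\nu f)-\mathbb E_\nu\varphi(f).$$
By the minimax theorem, $J^*=\sup_\nu J(\nu)$ equals $\min_q\max_{f\in V}\mathrm{gap}_f(q)$. We may assume $J^*>\beta$.

Fix $\nu$. By averaging, some realization $q_1$ of $Q$ makes the set $A=\{f:\mathrm{gap}_f(q_1)\le\beta\}$ have mass $1-\pi>1/2$. If $\pi=0$, then $J(\nu)\le\beta$.

Otherwise, let $\nu_1$ and $\nu_2$ be $\nu$ conditioned on $A$ and on its complement. Let $\nu'$ put masses $1-\pi$ and $\pi$ on their means, which lie in $V$. The second formula for $J$ gives
$$J(\nu)=(1-\pi)J(\nu_1)+\pi J(\nu_2)+J(\nu').$$
The decision $q_1$ shows that $J(\nu_1)\le\beta$. Two events of probability above $1/2$ intersect, so some realization of $Q$ has gap at most $\beta$ for both means. Hence $J(\nu')\le\beta$.

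In both cases $J(\nu)\le2\beta+(J^*-\beta)/2$. Taking the supremum over $\nu$ gives $J^*\le3\beta$. ∎

**Proof of Theorem 1.** Fix $g\in\mathcal F$ and an algorithm making $t$ queries, and put $p=\mathbb E_gN_t/t$. Lemma 1(b) applies to every $f\in V_t(g,p)$.

**Step 1: Best arm identification.** Take an algorithm witnessing $t\ge\Lambda_{\rm best}(\epsilon)$, and let $Q$ be its output when run on $g$. For $f\in V_t(g,p)$,
$$\mathbb P_g(\mathrm{gap}_f(Q)>\epsilon)\le1/3+0.15<1/2.$$
Lemma 2 gives $\upsilon_{\rm best}(t)\le3\epsilon$.

**Step 2: Regret.** Fix $R>\Lambda_{\rm reg}(t)$ and take an algorithm with worst-case expected regret at most $R$. Then $\mathrm{gap}_g(p)\le R/t$. With $Q=N_t/t$, Markov's inequality gives $\mathbb P_f(\mathrm{gap}_f(Q)>3R/t)\le1/3$. As in Step 1, some $q$ has gap at most $9R/t$ throughout $V_t(g,p)$. Thus $\upsilon_{\rm reg}(t)\le10R/t$. ∎

## C Best Arm Identification and Regret Minimization Proofs

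A *prior* consists of a distribution $\nu$ on $\mathcal H$ and models $f^a\in G_a$. For a prior, write
$$g=\sum_a\nu_af^a,\qquad\bar D(p)=\sum_a\nu_aD_p(f^a,g).$$

**Lemma 3.** *For any hypotheses and any positive $\mu$,*
$$\mathrm{OPT}\le\sup_{\rm priors}\ \min_{p,q}\Big\{\sum_a\nu_a\frac{\mathrm{gap}_{f^a}(q)}{b_a}-\gamma\max\Big(\frac{\bar D(p)}4,\ \frac{h^2(\mu,\nu)}2\Big)\Big\}.$$
*The same holds when $q=p$ is imposed on both sides.*

*Proof.* Constraint (1) says that $p_i\le(\sum_a\mu_az_{a,i,y}^{-2})^{-1/2}$. This power mean is concave and continuous on the closed orthant, so the plans form a compact convex set. The vectors $(\nu_a,\nu_af^a)_a$ also form a compact convex set. The $\nu$-average of the expression inside $\mathrm{val}$ is affine in each of these two arguments. By the minimax theorem, the plan may be chosen after the prior.

Fix a prior and $p,q$. Let $\pi_{a,i,y}=\nu_af^a_i(y)/g_i(y)$ be the posterior, taken to be $\nu_a$ when $g_i(y)=0$. Set
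$$z_{a,i,y}=p_i\sqrt{2\mu_a/(\mu_a+\pi_{a,i,y})}.$$
These numbers lie in $[0,2]$ and satisfy (1). Convexity of $x^{-1/2}$ gives $\pi\sqrt{2\mu/(\mu+\pi)}\le(\pi+\sqrt{\mu\pi})/2$ for scalars $\mu>0$ and $\pi\ge0$. Therefore
$$\sum_a\nu_ae_a(f^a)\ge\frac12\sum_ip_i\Big[1-\sum_a\sqrt{\mu_a\nu_a}\,\big(1-h^2(f^a_i,g_i)\big)\Big].$$
Each bracket is at least $h^2(\mu,\nu)$. By Cauchy–Schwarz, the sum inside it is also at most
$$\Big(1-\sum_a\nu_ah^2(f^a_i,g_i)\Big)^{1/2}\le1-\frac12\sum_a\nu_ah^2(f^a_i,g_i).$$
Finally, $\ell_f(q)-\ell_f(l_a)\le\mathrm{gap}_f(q)$. ∎

**Lemma 4.** *If a phase of LEO aborts, then $\upsilon_{\rm best}(t)\ge3r/4$. If a phase of the algorithm of Section 6 aborts, then $\upsilon_{\rm reg}(t)\ge3r/4$.*

*Proof.* An abort implies $\mathrm{OPT}>3r/4$. Suppose the relevant coefficient is below $3r/4$, and fix a prior. Its mean $g$ lies in $G$. Choose $p,q$ for this $g$ so that the expression defining the coefficient is below $3r/4$. Put $\beta=\max_{f\in V_t(g,p)}\mathrm{gap}_f(q)\le r$.

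**Step 1: Controlling distant models.** We claim that
$$\mathrm{gap}_f(q)\le\beta+\frac\gamma4D_p(f,g)\qquad\text{for all }f\in G.\tag{2}$$
This is clear for $f\in V_t(g,p)$. Otherwise let $\xi=\kappa/(tD_p(f,g))<1$. By convexity, $f'=(1-\xi)g+\xi f$ lies in $V_t(g,p)$.

The function $\psi(f)=\mathrm{gap}_f(q)-\mathrm{gap}_f(\bar q)=\ell_f(q-\bar q)$ is affine in $f$. It satisfies $\psi(f')\le\beta$ and $\psi(g)\ge-r$. Hence
$$\mathrm{gap}_f(q)\le\psi(f)+r\le\frac{\beta+(1-\xi)r}\xi+r=\frac{\beta+r}\xi\le\frac{2rt}\kappa D_p(f,g).$$
This proves (2), since $\gamma=8rt/\kappa$.

**Step 2: Averaging.** By (2),
$$\sum_a\nu_a\mathrm{gap}_{f^a}(q)-\frac\gamma4\bar D(p)\le\beta.$$
For regret, replacing $q$ by $p$ in this sum adds $\ell_g(p-q)\le\mathrm{gap}_g(p)$. In both cases Lemma 3 gives $\mathrm{OPT}\le3r/4$, a contradiction. ∎

**Lemma 5.** *Suppose that at the start of phase $k$, some hypothesis $a^*$ has $f^*\in G_{a^*}$ and $l_{a^*}$ optimal for $f^*$. Index the queries in line 3 by $u$. With conditional probability at least $1-\delta/(2k^2)$, after every number $s$ of these queries,*
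$$\sum_{u\le s}\mathrm{gap}_{f^*}(q_u)\le0.85\,rS\,b_{a^*}.$$

*Proof.* Let $X_u=z_{a^*,I,Y}/p_I$ and $\zeta_u=e_{a^*}(f^*)$, both taken in round $u$. Given the past, $\mathbb EX_u\le1-\zeta_u\le e^{-\zeta_u}$. Thus $\prod_uX_ue^{\zeta_u}$ is a nonnegative supermartingale. By Ville's inequality, with the stated probability,
$$\sum_{u\le s}\zeta_u\le\log\frac{2k^2}\delta+\frac12\log\prod_{u\le s}X_u^{-2}\qquad\text{for all }s.\tag{3}$$
The last product is $w_{a^*}$, which is at most $|\mathcal H|$ by (1). So $\sum_{u\le s}\zeta_u\le L$. Every plan that is used has value at most $0.8r$, so
$$0\le\mathrm{gap}_{f^*}(q_u)/b_{a^*}\le0.8r+\gamma\zeta_u.\tag{4}$$
Sum (4) over $u$ and use $\gamma L\le rS/20$. ∎

By Lemma 5, a completed phase produces an incumbent of gap at most $0.85r$. An aborted phase changes neither $\bar q$ nor $r$. By induction and a union bound, with probability at least $1-\delta$, every phase has $f^*\in G$ and satisfies the conclusion of Lemma 5. We work on this event in the next two proofs.

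**Proof of Theorem 2.** While $r>4\epsilon$, Lemma 4 rules out an abort when $t\ge t_0$. Hence $t<2t_0$ throughout, and the values of $t$ in aborted phases sum to at most $2t_0$.

Initially $r\le2$, so at most $C\log(1/\epsilon)$ phases are completed. Therefore $k\le C\log(t_0/\epsilon)$. Each phase uses at most $CtL$ queries, and the bound follows. ∎

**Proof of Theorem 3.** Consider the phases that meet the first $T$ rounds. There are at most $T$ of them, so $L\le C\log(nT/\delta)$. Each has regret at most $(t+0.85S)r\le CLtr$.

Group these phases by their *scale* $t$. Within one scale, $r$ shrinks by the factor $0.9$ from one phase to the next. The phases at scale $1$ therefore contribute at most $C\log(nT/\delta)(\Lambda_{\rm reg}(1)+\delta)$.

The phases at scale $2t$ follow an abort at scale $t$, with some radius $r'$. That phase first made $t$ queries from $\bar q$, so $t\le T$. By Lemma 4, $r'\le\frac43\upsilon_{\rm reg}(t)$. The radii at scale $2t$ sum to at most $10r'$, so this scale contributes at most $C\log(nT/\delta)\,t\,\upsilon_{\rm reg}(t)$.

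Summing over scales gives the first bound. Theorem 1 and monotonicity of $\Lambda_{\rm reg}$ give the second. ∎

**Running time.** We use the following form of the ellipsoid method [20]. Given approximate values of a Lipschitz convex function, it can be minimized over a convex body with a separation oracle and known inner and outer balls. The time is polynomial in the dimension, the encoding lengths and the logarithm of the inverse accuracy.

The function $\mathrm{val}$ is a maximum of affine functions with coefficients at most $1+\gamma$ in absolute value. It is evaluated by $|\mathcal H|$ oracle calls. The set of plans has an explicit separation oracle. It contains all $(p,q,z)$ with every $z_{a,i,y}\in[1,2]$, so within its affine hull it contains a ball of inverse-polynomial radius, independent of $\mu$.

Moving an approximate solution slightly toward the center of that ball and rounding gives an exactly feasible plan. Its entries have $O(\log(n|\mathcal H||\mathcal Y|(2+\gamma)/r))$ bits, so the weights keep polynomial bit length. The initialization is the convex program $\min_q\max_f\mathrm{gap}_f(q)$, whose value is $\Lambda_{\rm reg}(1)$. These remarks apply to Algorithm 2 as well.

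## D Proof of Theorem 4

Preprocessing preserves the assumption of the theorem, because $\lambda\ge1$ and regret never exceeds $T$. Afterwards there are at most $K$ levels, and
$$b\ge\min\{\sqrt T,1/\Delta_f\}\ge1\qquad\text{for every model }f\text{ in a class of budget }b.\tag{5}$$
A model $f^*$ from the original class $\mathcal F_j$ lies in some class of budget $b^*\le4(b_j+\min\{\sqrt T,1/\Delta_{f^*}\})$. Let $a^*$ pair that class with an optimal arm for $f^*$.

**Lemma 6.** *A phase of Algorithm 2 with $t\le T$ and $r\ge640\lambda/t$ does not abort.*

*Proof.* We show that $\mathrm{OPT}\le3r/4$ using Lemma 3. Fix a prior on the remaining hypotheses. Let $\mathcal L$ be the remaining level of smallest budget, and let $b$ be that budget. The algorithm ensures that $\mu(\mathcal L)\ge\alpha$.

If $\nu(\mathcal L)<\alpha/4$, then
$$h^2(\mu,\nu)\ge\tfrac12\big(\sqrt{\mu(\mathcal L)}-\sqrt{\nu(\mathcal L)}\big)^2\ge\alpha/8.$$
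The choice $p=\bar q$ then gives at most $r-\gamma\alpha/16\le0$ in Lemma 3. So assume $\nu(\mathcal L)\ge\alpha/4$. Put $\eta=1/80$ and $\theta=\eta^2/2$.

**Step 1: Extracting one query sequence.** Run the algorithm assumed in the theorem for $t$ rounds on $g$. The model $g$ need not lie in any class. Call $a$ *bad* if some $s\le t$ has
$$D_{N_s}(f^a,g)\le\theta\qquad\text{and}\qquad\mathrm{gap}_{f^a}(N_s)>\lambda b_a/\eta.$$
Under $f^a$ this has probability at most $\eta$, by Markov's inequality. By Lemma 1(a), it has probability at most $2\eta$ under $g$. We can therefore fix a query sequence for which
$$\nu(\text{bad})+\nu(\text{bad}\mid\mathcal L)\le4\eta.$$

**Step 2: Stopping when the sequence becomes informative.** Let $s$ be the first time with $\bar D(N_s)\ge\theta\eta\alpha$, and put $s'=s-1$. If there is no such time, put $s=s'=t$.

Let $U$ be the set of hypotheses that are not bad and satisfy $D_{N_{s'}}(f^a,g)\le\theta$. The second condition fails on mass at most $\eta\alpha$. Hence $\nu(U^c)\le5\eta$ and $\nu(U^c\mid\mathcal L)\le8\eta$. In particular, $\nu(U\cap\mathcal L)\ge\alpha/8$. For $a\in U$,
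$$\mathrm{gap}_{f^a}(N_s)\le\lambda b_a/\eta+1\le rtb_a/4.\tag{6}$$

Define
$$p=\frac{N_s}{2t}+\Big(1-\frac s{2t}\Big)\bar q,\qquad x=p-\bar q.$$
Then $\sum_ix_i=0$ and $|x_i|\le p_i$. By (6), $\ell_{f^a}(x)\le rb_a/8$ for $a\in U$.

**Step 3: Transferring the cost bound to all hypotheses.** By averaging, some $a_0\in U\cap\mathcal L$ has a model $f=f^{a_0}$ with $D_p(f,g)\le8\bar D(p)/\alpha$.

We claim that $\|x\|_1\le tr^2b^2$. If $b\ge\sqrt T$, this follows from $\|x\|_1\le1\le(rt)^2$. Otherwise (5) gives $b\ge1/\Delta_f$. Writing $l$ for the best arm of $f$,
$$\|x\|_1\le2\sum_{i\ne l}p_i\le\frac{2\,\mathrm{gap}_f(p)}{\Delta_f}\le\frac94rb^2\le tr^2b^2.$$

Bandit feedback gives $|\ell_{f^a}(i)-\ell_f(i)|\le\sqrt{2h^2(f^a_i,f_i)}$. By Cauchy–Schwarz, for every $a$,
$$\ell_{f^a}(x)-\ell_f(x)\le\sqrt{2\|x\|_1D_p(f^a,f)}\le rb\Big(\frac12+tD_p(f^a,f)\Big).$$
We also have $\mathrm{gap}_{f^a}(\bar q)\le rb_a$, $\ell_f(x)\le rb/8$, $b\le b_a$, and $D_p(f^a,f)\le2D_p(f^a,g)+2D_p(f,g)$. Together these give
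$$\frac{\mathrm{gap}_{f^a}(p)}{b_a}\le2r+2rt\Big(D_p(f^a,g)+\frac{8\bar D(p)}\alpha\Big).\tag{7}$$
The $\nu$-average of the second term is at most $18rt\bar D(p)/\alpha$.

**Step 4: The two cases.** Let $\Gamma=\sum_a\nu_a\mathrm{gap}_{f^a}(p)/b_a$.

If the threshold in Step 2 was reached, then $\bar D(p)\ge\theta\eta\alpha/(2t)$. So (7) gives
$$\Gamma\le\Big(\frac8{\eta^3}+18\Big)\frac{rt\bar D(p)}\alpha\le\frac\gamma4\bar D(p).$$

Otherwise $s=t$, and (6) gives $\mathrm{gap}_{f^a}(p)/b_a\le r/8+r/2$ on $U$. Using (7) outside $U$,
$$\Gamma\le\frac{5r}8+10\eta r+\frac{18rt\bar D(p)}\alpha\le\frac{3r}4+\frac\gamma4\bar D(p).$$

In both cases Lemma 3 gives $\mathrm{OPT}\le3r/4$. ∎

**Proof of Theorem 4.**

**Step 1: The true hypothesis is not deleted.** Consider a phase with $f^*\in G_{a^*}$. As in Lemma 5, with conditional probability at least $1-\delta/(2k^2)$, inequality (3) holds up to any deletion of $a^*$.

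Each doubling multiplies the total weight by at most $1+\alpha$, and there are at most $KB=1/\alpha$ doublings. The total weight therefore stays below $e|\mathcal H|$, where $\mathcal H$ is the initial set of hypotheses. If the level of $a^*$ has been doubled $d$ times, then $w_{a^*}=2^d\prod_uX_u^{-2}$. So (3) gives
$$\sum_u\zeta_u\le L-\frac d2\log2.$$

On the other hand, (4) gives $\sum_u\zeta_u\ge-0.8rS/\gamma\ge-17L$. Hence $d\le36L/\log2<B$, and $a^*$ is never deleted. Since $\sum_u\zeta_u\le L$ still holds, so does the conclusion of Lemma 5. By the same induction as before, it holds in every phase with probability at least $1-\delta$.

**Step 2: Summing over phases.** Each phase has regret at most $(t+0.85S)rb^*\le CKL^2\,tr\,b^*$. Group the phases by scale as in the proof of Theorem 3. By Lemma 6, an abort at scale $t\le T$ has $rt<640\lambda$. Hence the sum of $tr$ over the phases of any one scale is at most $C\lambda$. This includes scale $1$, where $r$ starts at $1$.

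There are at most $K$ scales, and $L\le C\log(nmT/\delta)$. The bound follows. ∎

## E Extension to Continuous Output Space

Let $\mathcal M\subset[0,1]^n$ be a compact convex set of mean vectors.

**Bounded noise.** Suppose observations lie in $[0,1]$ and only their means are constrained. Replacing an observation $Y$ by a $\mathrm{Bernoulli}(Y)$ bit produces exactly the Bernoulli class with means $\mathcal M$. Bernoulli noise is itself admissible, so the minimax values coincide. Theorems 2–4 apply unchanged.

**Gaussian noise.** Suppose the noise is $N(0,\sigma^2)$ and $T$ is known. Let $A=1+\sigma\sqrt{2\log(T/\delta)}$. Clip $Y$ to $[-A,A]$ and report a bit with mean $(Y+A)/(2A)$.

Clipping changes the mean of $Y$ by at most $\sigma\delta/T$, and that of the bit by at most $\delta/T$. Except with probability $\delta$, the run can therefore be coupled with a run on the convex class that has losses $\ell\in\mathcal M$ and outcomes $\mathrm{Bernoulli}((\ell(i)+A)/(2A))$.

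A difference $x$ in losses gives $h^2\ge x^2/(8A^2)$ in this class and $h^2\le x^2/(8\sigma^2)$ in the Gaussian one. Put $M=\lceil A^2/\sigma^2\rceil$. Lemma 1 holds for densities, so the proof of Theorem 1, applied to the convex set $V_{Mt}(g,p)$ of the Bernoulli class, gives
$$\upsilon_{\rm reg}(Mt)\le10\Lambda^{\rm Gauss}_{\rm reg}(t)/t.$$
For scales below $M$, use $\upsilon_{\rm reg}\le2\Lambda_{\rm reg}(1)$. Theorem 3 thus holds at horizon $T$ against the Gaussian minimax regret, with probability $1-2\delta$ and an extra factor $O(\sigma^{-2}+\log(T/\delta))$.

**No noise.** Let $\upsilon_{\epsilon,\rho}\ge1$ bound the continuous teaching dimension of [1] at precision $\rho$. For each $g\in\mathcal M$ there is then a set $I$ of at most $\upsilon_{\epsilon,\rho}$ arms such that all $f\in\mathcal M$ within $\rho$ of $g$ on $I$ share an arm of gap at most $\epsilon$. We may take $I$ nonempty.

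Use Bernoulli rounding and let $p$ be uniform on $I$. Since $h^2\ge x^2/2$ for Bernoulli means differing by $x$, we get $\upsilon_{\rm best}(t_0)\le\epsilon$ for $t_0=\lceil\upsilon_{\epsilon,\rho}/\rho^2\rceil$. Theorem 2 then applies with this $t_0$, and the resulting bound contains no prior mass.
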